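# LOCAL MAXIMIZERS OF EXPLICITLY QUASICONVEX VECTOR FUNCTIONS BEYOND THE INTRINSIC CORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagdasar and Popovici proved that, for finitely many explicitly quasiconvex criteria, an ideal, strong or weak local maximizer in the intrinsic core of a convex domain is a global minimizer of the same type. We extend this theorem to arbitrary points of the domain, assuming upper semicontinuity outside the minimal face of the point. This assumption is void at points of the intrinsic core. Minimality then holds on a hull containing the relative closure of that face. If the criteria are upper semicontinuous everywhere, ideal and strong local maximizers are minimizers on the smallest closed face containing them, and this set is optimal. For weak maximizers the latter statement is false: with at least two criteria, the hull is optimal on every closed convex subset of a reflexive Banach space.

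*2020 Mathematics Subject Classification.* 90C29; 90C26; 52A07.

*Key words and phrases.* Multiobjective optimization; Explicit quasiconvexity; Closed face; Generalized interior.

## 1. Introduction

For convex functions, a maximum inside the domain is a degenerate phenomenon. Bagdasar and Popovici expressed this fact for wider classes of functions as a "*local max - global min*" property:

• for an explicitly quasiconvex scalar function on a convex set $D$, local maximizers in the intrinsic core $\operatorname{icr}D$ are global minimizers [1, Theorem 3.1];

• the same is true for ideal, strong and weak optimality when $f:D\to\mathbb R^m$ has explicitly quasiconvex components [2, Theorems 4.6, 4.12 and 4.17].

In [3] they unified this property with the "*local min - global min*" property, for optimality defined by general subsets of the outcome space. To our knowledge, the existing versions all place the maximizer in the intrinsic core. This is a severe restriction in infinite dimensions, where even the positive cone of $\ell^2$ has empty intrinsic core.

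Our aim is to determine, for the componentwise order, what holds at an arbitrary point $x^0\in D$. The answer involves three sets
$$F(x^0)\subseteq H(x^0)\subseteq G(x^0).$$
Here $F(x^0)$ is the smallest face containing $x^0$, $G(x^0)$ is the smallest closed face containing $x^0$, and $H(x^0)$ is a hull of $F(x^0)$ defined by upper semicontinuous convex functions. All three equal $D$ when $x^0\in\operatorname{icr}D$.

Section 2 introduces these sets. The proofs in [2] prolong a segment beyond $x^0$, which is impossible when the segment starts outside $F(x^0)$. In Section 3 we construct a substitute: a semicontinuous additive function that detects where a criterion decreases.

The main results are in Section 4, for componentwise explicitly quasiconvex $f$. If $f$ is upper semicontinuous outside $F(x^0)$, a local maximizer of any of the three types is a minimizer of that type on $H(x^0)$ (Theorem 4.3). This contains the three theorems of [2] with no additional hypothesis. If $f$ is upper semicontinuous on $D$, ideal and strong minimality extend to $G(x^0)$, which is optimal in every topological linear space (Theorem 4.8). Weak minimality need not extend to $G(x^0)$. For it, $H(x^0)$ is optimal when $m\ge2$ and $D$ is a closed set in a locally convex space which is a countable union of weakly compact convex sets (Theorem 4.10).

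Section 5 gives conclusions that go beyond [2] even in finite dimensions. Near a strong local maximizer, $m$ upper semicontinuous explicitly quasiconvex criteria are constant on a slice of $G(x^0)$ defined by $m-1$ affine equations. We also consider linear fractional criteria. Section 6 states two open questions.

## 2. Preliminaries

### 2.1. Faces and generalized interiors

Let $D$ be a nonempty convex subset of a real topological linear space $X$. Unless stated otherwise, topological notions on $D$ refer to the induced topology. We abbreviate "upper semicontinuous" to *usc*.

A *face* of $D$ is a convex set $E\subseteq D$ such that $x,y\in D$, $0<t<1$ and $(1-t)x+ty\in E$ imply $x,y\in E$. The function $\mathbf 1_E$, equal to $1$ on $E$ and to $0$ on $D\setminus E$, is then convex. It is usc if $E$ is closed.

For $x^0\in D$ put
$$K=\{t(x-x^0)\mid t>0,\ x\in D\},\qquad Z=K\cap(-K).$$
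The smallest face containing $x^0$ is $F(x^0)=D\cap(x^0+Z)$, and $x^0\in\operatorname{icr}D$ if and only if $F(x^0)=D$ (see [6, Propositions 2.4 and 3.11]). Let $G(x^0)$ be the intersection of all closed faces containing $x^0$, and define
$$H(x^0)=\{x\in D\mid g(x)\ge g(x^0)\text{ for every usc convex }g:D\to\mathbb R\text{ constant on }F(x^0)\}.$$
Then
$$F(x^0)\subseteq D\cap\operatorname{cl}F(x^0)\subseteq H(x^0)\subseteq G(x^0).\tag{2.1}$$
The second inclusion follows from upper semicontinuity, and the third from the choice $g=\mathbf 1_{G(x^0)}$.

The *face relative interior* $\operatorname{fri}D$ of Díaz Millán and Roshchina [7] consists of the points $x^0$ for which $F(x^0)$ is dense in $D$. It is nonempty whenever $D$ is a closed subset of a separable Banach space [7, Theorem 3.5]. The *quasi-relative interior* $\operatorname{qri}D$ consists of the points for which the closure of $K$ in $X$ is a linear subspace (see Borwein and Lewis [5]).

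### 2.2. Multiobjective optimization

For $u,v\in\mathbb R^m$, the inequalities $u\le v$ and $u<v$ are understood componentwise, and $u\lneq v$ means $u\le v$, $u\ne v$. Given $f:D\to\mathbb R^m$ and $x^0\in S\subseteq D$, we call $x^0$

• an *ideal minimizer* on $S$ if $f(x^0)\le f(x)$ for all $x\in S$;

• a *strong minimizer* on $S$ if no $x\in S$ satisfies $f(x)\lneq f(x^0)$;

• a *weak minimizer* on $S$ if no $x\in S$ satisfies $f(x)<f(x^0)$.

Maximizers of $f$ are minimizers of $-f$. The word *global* refers to $S=D$, and *local* to $S=D\cap V$ for some neighborhood $V$ of $x^0$.

We need two classical theorems of the alternative (see [10, Chapter 2]).

**Lemma 2.1.** *Let $N$ be a linear subspace of $\mathbb R^m$.*

1° (Motzkin) *Let $\emptyset\ne I\subseteq\{1,\dots,m\}$. If no $y\in N\cap\mathbb R^m_+$ has $y_i>0$ for all $i\in I$, then some $\lambda\in\mathbb R^m_+$ orthogonal to $N$ has $\lambda_i>0$ for at least one $i\in I$.*

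2° (Stiemke) *If $N\cap\mathbb R^m_+=\{0\}$, then some $\lambda>0$ is orthogonal to $N$.*

## 3. Generalized convexity and additive functions

In this section $x^0=0$, and $\Omega$ denotes either $K$ or $K\setminus Z$. In both cases $\Omega$ is invariant under positive multiples, and
$$\Omega+K\subseteq\Omega.\tag{3.1}$$
Indeed, if $u,v\in K$ and $u+v\in Z$, then $-u=v-(u+v)\in K$, so $u\in Z$. Moreover,
$$\text{for each }u\in K\text{ there is }\tau>0\text{ such that }\tau(D+u)\subseteq D.\tag{3.2}$$
For $u=ad$ with $a>0$ and $d\in D$, take $\tau=1/(1+a)$.

### 3.1. Sublinear functions on the cone of feasible directions

A function $p:K\to[-\infty,\infty[$ is *sublinear* if $p(0)=0$, $p(tu)=tp(u)$ and $p(u+v)\le p(u)+p(v)$ for all $u,v\in K$ and $t>0$. It is *additive* if the last inequality is always an equality. In that case $p$ is finite and linear on $Z$.

Let $\mathcal S(\Omega)$ be the set of sublinear functions whose restriction to $D$ is usc at every point of $D\cap\Omega$. With the convention $e^{-\infty}=0$, the function $e^p$ is real-valued, convex and usc on $D$ for each $p\in\mathcal S(K)$.

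By a *convex cone* we mean a possibly empty set stable under addition and positive multiples. A convex cone $C\subseteq K$ is *$\Omega$-open* if every point of $C\cap D\cap\Omega$ is interior to $C\cap D$ in $D$.

**Lemma 3.1.** *Let $C\subseteq K$ be an $\Omega$-open convex cone with $0\notin C$, and let $B\subseteq K$ satisfy $B+C\subseteq C$. Then there is $p\in\mathcal S(\Omega)$ with $p\le0$ on $B$ and $p<0$ on $C\cap\Omega$.*

*Proof.* Let $U$ be the interior of $C\cap D$ in $D$. Every element of $C\cap\Omega$ has a positive multiple in $U$. Also,
$$z\in U,\ w\in K\ \Longrightarrow\ z+sw\in C\text{ for all small }s>0,\tag{3.3}$$
because for $w=ad$ with $a>0$ and $d\in D$ the points $(z+sw)/(1+sa)\in D$ tend to $z$.

*Case 1: there are $z\in U$ and $w\in K$ with $z+w\notin C$.* For $v\in K$ define
$$p(v)=\inf\{r-s\mid r,s\ge0,\ v+rz+sw\in C\}.$$
By (3.3), applied to $z$ and $v$, we have $p(v)<\infty$. Since $C$ is a convex cone, $p$ is positively homogeneous and subadditive. If $v\in B\cup\{0\}$, then $v+rz\in C$ for all $r>0$, so $p(v)\le0$.

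If $rz+sw\in C$ with $0\le r\le s$, then $s>0$ and $s(z+w)=(rz+sw)+(s-r)z\in C$, which is impossible. Hence $p(0)=0$.

If $v\in C\cap\Omega$, then (3.3) gives $v+sw\in C$ for some $s>0$, so $p(v)<0$.

Finally, let $x\in D\cap\Omega$ and $p(x)<\alpha$. Choose $r,s\ge0$ with $r-s<\alpha$ and $x+u\in C$, where $u=rz+sw$. With $\tau$ from (3.2), we have $\tau(x+u)\in C\cap D\cap\Omega\subseteq U$. Thus $y+u\in C$, and so $p(y)<\alpha$, for all $y\in D$ near $x$.

*Case 2: $U+K\subseteq C$.* Then $U\cap Z=\emptyset$, since $0\notin C$. The set $A$ of positive multiples of points of $U$ therefore satisfies
$$A\subseteq C\setminus Z\subseteq C\cap\Omega\subseteq A.$$
Consequently $A\cap D=U$ and, by (3.1), $A+K\subseteq A$. The function equal to $-\infty$ on $A$ and to $0$ on $K\setminus A$ has all the required properties. □

The next proof is the classical minimality argument for the Hahn–Banach theorem on cones (see Fuchssteiner and Lusky [8], and Keimel [9] for semicontinuous sandwich theorems). We check that it preserves the class $\mathcal S(\Omega)$.

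**Lemma 3.2.** *For each $p\in\mathcal S(\Omega)$ there is an additive $q\in\mathcal S(\Omega)$ with $q\le p$.*

*Proof.* The pointwise infimum of a nonempty chain in $\mathcal S(\Omega)$ belongs to $\mathcal S(\Omega)$. By Zorn's lemma, $\mathcal S(\Omega)$ has a minimal element $q\le p$.

Fix $u\in K$. If $q(u)=-\infty$, then $q(u+v)=-\infty=q(u)+q(v)$ for all $v\in K$. Otherwise put
$$q_u(v)=\inf_{t\ge0}\,[q(v+tu)-tq(u)],\qquad v\in K.$$
This function is sublinear and $q_u\le q$. For each $t\ge0$, (3.2) allows us to write $q(y+tu)=\tau^{-1}q(\tau(y+tu))$ with $\tau(D+tu)\subseteq D$. By (3.1), this is a usc function of $y\in D$ at every point of $D\cap\Omega$. Hence $q_u\in\mathcal S(\Omega)$, and minimality gives $q_u=q$. Taking $t=1$, we obtain $q(v+u)\ge q(v)+q(u)$. □

**Lemma 3.3.** *If $h\in\mathcal S(K\setminus Z)$ vanishes on $Z$, then $h\ge0$ on $H(0)$.*

*Proof.* The convex cone $C=\{v\in K\mid h(v)<0\}$ is disjoint from $Z$. Thus $h|_D$ is usc at every point of $C\cap D$, and $C$ is $K$-open. Also $Z+C\subseteq C$.

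Lemma 3.1 gives $p\in\mathcal S(K)$ with $p\le0$ on $Z$ and $p<0$ on $C$. Since $p(v)+p(-v)\ge0$ for $v\in Z$, the function $p$ vanishes on $Z$. The usc convex function $e^p$ equals $1$ on $F(0)$ and is less than $1$ on $C\cap D$. Hence $C\cap H(0)=\emptyset$. □

### 3.2. Explicitly quasiconvex functions

A function $g:D\to\mathbb R$ is *explicitly quasiconvex* if
$$g((1-t)x+ty)\le\max\{g(x),g(y)\}\qquad(x,y\in D,\ 0<t<1),$$
with strict inequality whenever $g(x)\ne g(y)$. Convex functions have this property. It implies
$$g(x)<0,\ g(y)\le0\ \Longrightarrow\ g((1-t)x+ty)<0\quad\text{for }0\le t<1.\tag{3.4}$$
A vector function is called *componentwise explicitly quasiconvex*, *componentwise convex* or *usc* if each of its components has the corresponding property.

**Proposition 3.4.** *Let $g:D\to\mathbb R$ be explicitly quasiconvex and usc at every point of $D\cap\Omega$, with $g(0)=0$. Then there is an additive $q\in\mathcal S(\Omega)$ such that:*

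a) *$q(x)\le0$ whenever $x\in D$ and $g(x)\le0$;*

b) *$q(x)<0$ whenever $x\in D\cap\Omega$ and $g(x)<0$.*

*If $g$ is convex, one can choose $q\le g$ on $D$.*

*Proof.* Put
$$B=\{tx\mid t>0,\ x\in D,\ g(x)\le0\},\qquad C=\{tx\mid t>0,\ x\in D,\ g(x)<0\}.$$
By (3.4), $B+C\subseteq C$. In particular $C$ is a convex cone, and $0\notin C$.

Let $x\in C\cap D\cap\Omega$. Using (3.4) with $y=0$, we find $s\in\,]0,1]$ with $g(sx)<0$. Since $g$ is usc at $sx$, we have $g(sy)<0$, hence $y\in C$, for all $y\in D$ near $x$. Thus $C$ is $\Omega$-open, and Lemmas 3.1 and 3.2 give $q$.

If $g$ is convex, its directional derivative $p(v)=\lim_{t\downarrow0}g(tv)/t$ is sublinear on $K$. On $D$ it equals $\inf_{0<t\le1}g(tx)/t$. Therefore $p\in\mathcal S(\Omega)$ and $p\le g$ on $D$, and we apply Lemma 3.2 to this $p$. □

## 4. Extremal properties at arbitrary points

The result to be extended is the following.

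**Proposition 4.1** (Bagdasar and Popovici [2, Theorems 4.6, 4.12 and 4.17])**.** *If $f:D\to\mathbb R^m$ is componentwise explicitly quasiconvex, then each ideal (resp. strong, weak) local maximizer in $\operatorname{icr}D$ is an ideal (resp. strong, weak) global minimizer.*

In the proofs below we translate so that $x^0=0$ and, when $f$ is given, $f(x^0)=0$.

### 4.1. Local maximizers vs. minimizers on the hull $H(x^0)$

**Lemma 4.2.** *Let $x^0\in D$, and let $f:D\to\mathbb R^m$ be componentwise explicitly quasiconvex and usc at every point of $D\setminus F(x^0)$. For each $x'\in H(x^0)$ there is $v\in Z$ such that every point $x''=x^0+tv\in D$ with $t>0$ satisfies, for all $i$,*
$$\begin{aligned}f_i(x')\le f_i(x^0)&\ \Longrightarrow\ f_i(x'')\ge f_i(x^0),\\ f_i(x')<f_i(x^0)&\ \Longrightarrow\ f_i(x'')>f_i(x^0).\end{aligned}\tag{4.1}$$

*Proof.* Discarding the other components, we may assume that $f(x')\le0$. If $x'\in F(0)$, take $v=-x'$, as in [2]. A failure of (4.1) would then give $f_i(0)<0$ by (3.4).

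Now let $x'\notin F(0)$. Apply Proposition 3.4 to each $f_i$ with $\Omega=K\setminus Z$, obtaining $q=(q_1,\dots,q_m)$. By a), the sets
$$I=\{i\mid q_i(x')<0\},\qquad J=\{j\mid q_j(x')=0\}$$
cover all indices. By b), $I$ contains every $i$ with $f_i(x')<0$.

For $j\in J$, property b) holds on all of $D$. Indeed, if $y\in D$ and $f_j(y)<0$, then $(y+x')/2\notin Z$ by (3.1), and $f_j((y+x')/2)<0$ by (3.4). Thus $q_j(y)=q_j(y+x')<0$.

It is therefore enough to find $v\in Z$ with
$$q_i(v)>0\quad(i\in I),\qquad q_j(v)\ge0\quad(j\in J).$$
For such $v$, property a) gives $f_i(tv)>0$ for $i\in I$, and the preceding paragraph gives $f_j(tv)\ge0$ for $j\in J$.

Suppose there is no such $v$. Then $I\neq\emptyset$. Lemma 2.1 (1°), applied to the subspace $q(Z)$, gives $\lambda\in\mathbb R^m_+$ orthogonal to $q(Z)$ with $\lambda_i>0$ for some $i\in I$. The function $h=\sum_{\lambda_i>0}\lambda_iq_i$ belongs to $\mathcal S(K\setminus Z)$, vanishes on $Z$ and satisfies $h(x')<0$. This contradicts Lemma 3.3. □

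**Theorem 4.3.** *Let $x^0\in D$, and let $f:D\to\mathbb R^m$ be componentwise explicitly quasiconvex and usc at every point of $D\setminus F(x^0)$. If $x^0$ is an ideal (resp. strong, weak) local maximizer of $f$, then it is an ideal (resp. strong, weak) minimizer on $H(x^0)$. In particular, it is a global minimizer of that type if $x^0\in\operatorname{fri}D$.*

*Proof.* Let $x^0=0$ be a maximizer on $D\cap V$, and let $x'\in H(0)$. Take $v$ from Lemma 4.2 and $t>0$ so small that $x''=tv\in D\cap V$. By (4.1),
$$f(x')\not\ge0\Rightarrow f(x'')\not\le0,\qquad f(x')\lneq0\Rightarrow f(x'')\gneq0,\qquad f(x')<0\Rightarrow f(x'')>0.$$
The three conclusions are excluded by ideal, strong and weak maximality, respectively. The last assertion follows from (2.1). □

**Remark 4.4.** If $x^0\in\operatorname{icr}D$, then $D\setminus F(x^0)=\emptyset$, and Theorem 4.3 reduces to Proposition 4.1. At other points some regularity is unavoidable. If all components of $f$ equal $\mathbf 1_{F(x^0)}$, then $x^0$ is an ideal global maximizer, while $f(x)<f(x^0)$ for every $x\notin F(x^0)$.

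The first example below shows why the number of criteria must be finite. The second shows that Theorem 4.3 can yield global minimality outside $\operatorname{fri}D$.

**Example 4.5.** Let $D=\ell^2_+$ and $x^0=(4^{-n})_{n\ge1}$. The face $F(x^0)$ contains all finitely supported points of $D$, so $x^0\in\operatorname{fri}D$. Consider the countably many continuous linear criteria
$$-x_1,\qquad \pm(x_n-2x_{n+1})\quad(n\ge1),$$
and put $a=(2^{-n})_{n\ge1}$. If no criterion is smaller at $x\in D$ than at $x^0$, then $x=x^0-ta$ with $t\ge0$, which forces $t=0$. Thus $x^0$ is a strong global maximizer. It is not a strong minimizer, since passing to $x^0+a$ decreases the first criterion and preserves the others.

**Example 4.6.** Let $D=\{x\in\ell^2\mid\sum_n|x_n|\le1\}$, a set studied in [5] and [7, Example 2.11], and let $x^0=a=(2^{-n})_{n\ge1}$. The face $F(a)$ is contained in the face of probability vectors, and it contains all finitely supported ones. Spreading a mass over many coordinates makes its $\ell^2$-norm small, so $\operatorname{cl}F(a)=D\cap\ell^2_+\ne D$.

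Nevertheless $H(a)=D$. Let $g$ be usc, convex and zero on $F(a)$. After translation, Proposition 3.4 gives a usc affine minorant $q:D\to[-\infty,\infty[$ of $g$ with $q(a)=0$. It vanishes on $F(a)$, because a nonpositive linear function on $Z$ is zero. Hence $q(0)\ge0$. The identity $q(x)+q(-x)=2q(0)$ now shows that $q$ is finite and continuous. So $q$ vanishes on $D\cap\ell^2_+$, whose affine hull contains $D$. Therefore $g\ge q=0$ on $D$.

### 4.2. Ideal and strong local maximizers vs. minimizers on closed faces

**Lemma 4.7.** *Let $f:D\to\mathbb R^m$ be componentwise explicitly quasiconvex and usc on $D$, and let $x^0\in D$ be a strong local maximizer. Then there are continuous affine functions $q_1,\dots,q_m:G(x^0)\to\mathbb R$ vanishing at $x^0$, and numbers $\lambda_1,\dots,\lambda_m>0$, such that for all $x\in G(x^0)$ and all $i$,*
$$\lambda_1q_1(x)+\dots+\lambda_mq_m(x)=0,\tag{4.2}$$
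$$f_i(x)\le f_i(x^0)\Rightarrow q_i(x)\le0,\qquad f_i(x)<f_i(x^0)\Rightarrow q_i(x)<0.\tag{4.3}$$
*If $f$ is componentwise convex, one can also require $q_i\le f_i-f_i(x^0)$.*

*Proof.* Apply Proposition 3.4 to each $f_i$ with $\Omega=K$. This gives additive functions $q_i\in\mathcal S(K)$ satisfying (4.3) on $D$, with $q_i\le f_i$ in the convex case. Write $q=(q_1,\dots,q_m)$ and put
$$M=q(K)\cap\mathbb R^m,\qquad N=M\cap(-M).$$
Then $M$ is a convex cone containing $0$, and $N$ is a linear subspace.

If $q(v)\gneq0$ for some $v\in K$, then (4.3) gives $f(tv)\gneq0$ for all small $t>0$, contrary to strong local maximality. Hence
$$M\cap\mathbb R^m_+=\{0\}.\tag{4.4}$$
By Lemma 2.1 (2°), some $\lambda>0$ is orthogonal to $N$. We claim that
$$E=\{x\in D\mid q(x)\in N\}$$
is a closed face of $D$. It is convex and contains $0$.

Let $x,y\in D$ and $0<t<1$, and suppose that $n=(1-t)q(x)+tq(y)\in N$. Then $q(x)$ and $q(y)$ are finite, so they belong to $M$. Moreover $-(1-t)q(x)=tq(y)-n\in M$. Thus $x\in E$, and likewise $y\in E$. So $E$ is a face.

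Let a net $(x_\alpha)$ in $E$ converge to $x\in D$. By upper semicontinuity, each $q_i(x_\alpha)$ is eventually bounded above. Since $\langle\lambda,q(x_\alpha)\rangle=0$ and $\lambda>0$, the net $q(x_\alpha)$ is eventually bounded. A subnet converges to some $n\in N$, and upper semicontinuity gives $n\le q(x)$. Thus $q(x)$ is finite and $q(x)-n\in M\cap\mathbb R^m_+$. By (4.4), $q(x)=n$. So $E$ is closed.

Consequently $G(0)\subseteq E$. On $G(0)$ the functions $q_i$ are finite, affine and usc, and they satisfy (4.2). The identity $\lambda_iq_i=-\sum_{j\ne i}\lambda_jq_j$ shows that they are also lower semicontinuous there. □

**Theorem 4.8.** *Let $x^0\in D$ and $m\ge1$.*

1° *Let $f:D\to\mathbb R^m$ be componentwise explicitly quasiconvex and usc on $D$. If $x^0$ is an ideal (resp. strong) local maximizer of $f$, then it is an ideal (resp. strong) minimizer on $G(x^0)$.*

2° *There is a usc componentwise convex $f:D\to\mathbb R^m$ for which $x^0$ is an ideal global maximizer and $f(x)<f(x^0)$ for all $x\in D\setminus G(x^0)$.*

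*Proof.* 1° In the strong case apply Lemma 4.7. If $x\in G(x^0)$ and $f(x)\lneq f(x^0)$, then (4.3) gives $q(x)\lneq0$, contradicting (4.2). In the ideal case $x^0$ is a local maximizer of each $f_i$, and we apply the strong case with $m=1$ to each component.

2° Take all components equal to $\mathbf 1_{G(x^0)}$. □

### 4.3. Weak local maximizers and optimality of the hull

In the intrinsic core the three notions of optimality behave alike. This is no longer so for closed faces.

**Example 4.9.** In the Hilbert space $\ell^2\times\mathbb R$ consider the closed bounded convex set
$$D=\Big\{(x,r)\ \Big|\ x\in\ell^2_+,\ \sum_nx_n+|r|\le1\Big\}$$
and the point $x^0=(a,0)$, where $a=(2^{-n})_{n\ge1}$. As in Example 4.6, the closure of $F(x^0)$ contains every $(x,0)\in D$. For $(x,r)\in D$, the point $(x,0)$ is the midpoint of $(x,r)$ and $(x,-r)$. Hence $G(x^0)=D$. Define
$$\psi(x)=\sum_{k\ge1}(1-x_1-\dots-x_k)\in[0,\infty],\qquad f(x,r)=\big(r,\,e^{-\psi(x)}\big).$$
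The terms of the series are nonnegative, continuous and affine on $D$, so $f$ is usc and componentwise convex. We have $f(x^0)=(0,e^{-1})$, and $f_2(x,r)=0$ whenever $r\ne0$. Thus $x^0$ is a weak global maximizer. However, $f(0,-1)=(-1,0)<f(x^0)$.

The next theorem applies, in particular, to every closed convex subset of a reflexive Banach space and to every compact convex subset of a Hausdorff locally convex space.

**Theorem 4.10.** *Let $X$ be a Hausdorff locally convex space. Assume that $D$ is closed in $X$ and is the union of weakly compact convex sets $D_1,D_2,\dots$. Let $x^0\in D$, $u\in D\setminus H(x^0)$ and $m\ge2$. Then there is a usc componentwise convex $f:D\to\mathbb R^m$ for which $x^0$ is a weak global maximizer and $f(u)<f(x^0)$.*

*Proof.* Since components may be repeated, we can take $m=2$. Choose a usc convex $g$ with $g=0$ on $F(0)$ and $g(u)<0$. Proposition 3.4 gives an additive $q\in\mathcal S(K)$ with $q\le g$ on $D$. Then $q(u)<0$. On $Z$ the function $q$ is linear and nonpositive, hence zero.

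The sets $A_k=\{x\in D\mid q(x)\ge1/k\}$ are convex and closed in $X$, hence weakly closed. List $\{u\}$ and the nonempty sets $A_k\cap D_l$ in a sequence $B_1,B_2,\dots$, allowing repetitions. Each $B_n$ is a weakly compact convex subset of $D\setminus Z$. Therefore $-2^{-n-1}B_n$ does not meet $D$.

By strict separation, and since $0\in D$, there is a continuous linear functional $\varphi_n$ with $\varphi_n\le1$ on $D$ and $\varphi_n>1$ on $-2^{-n-1}B_n$. In particular, $\varphi_n<-2^{n+1}$ on $B_n$. The function
$$\psi=\sum_{n\ge1}2^{-n}(1-\varphi_n):D\to[0,\infty]$$
is affine and lower semicontinuous. It satisfies $\psi(0)=1$, and $\psi\ge2$ on every $B_n$.

Put $f=(e^q,e^{-\psi})$. This function is usc and componentwise convex, and $f(u)<f(0)$. If $f_1(x)>f_1(0)$, then $x$ belongs to some $B_n$, so $f_2(x)<f_2(0)$. Thus $0$ is a weak global maximizer. □

Theorems 4.3, 4.8 and 4.10 together identify the points at which the "*local max - global min*" property holds.

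**Corollary 4.11.** *Fix $x^0\in D$, and consider the class of all usc componentwise explicitly quasiconvex functions $f:D\to\mathbb R^m$.*

1° *Ideal (resp. strong) local maximality of $x^0$ implies ideal (resp. strong) global minimality throughout this class if and only if $x^0$ lies in no proper closed face of $D$.*

2° *If $m\ge2$ and $X,D$ are as in Theorem 4.10, the corresponding implication for weak optimality holds throughout this class if and only if $H(x^0)=D$.*

### 4.4. Criteria defined on an open set

If the criteria are defined on an open set containing $D$, ordinary separation can replace Section 3. We combine it with the observation of Borwein and Lewis [5] on finite-dimensional linear images of the quasi-relative interior.

**Proposition 4.12.** *Let $W\supseteq D$ be open in $X$ and convex, and let $f:W\to\mathbb R^m$ be usc and componentwise explicitly quasiconvex. Then each ideal (resp. strong, weak) local maximizer $x^0\in\operatorname{qri}D$ of $f|_D$ is a minimizer of the same type on $D$.*

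*Proof.* The set $U_i=\{x\in W\mid f_i(x)<0\}$ is open and convex, and $0\notin U_i$. If it is nonempty, choose a continuous linear functional $\ell_i$ negative on $U_i$. By (3.4), $\ell_i(x)\le0$ whenever $f_i(x)\le0$. If $U_i$ is empty, put $\ell_i=0$.

Let $\ell=(\ell_1,\dots,\ell_m)$. The convex set $\ell(K)$ is dense in the finite-dimensional subspace $\ell(\operatorname{cl}K)$, so the two coincide. Given $x'\in D$, we can thus choose $v\in K$ with $\ell(v)=-\ell(x')$. Then (4.1) holds, and we conclude as in Theorem 4.3. □

## 5. Applications

A componentwise explicitly quasiconvex function is locally constant around an ideal local maximizer in the intrinsic core, but not necessarily around a strong one [2, Remark 4.7 and Example 4.13]. For usc criteria, we show that at most $m-1$ dimensions are lost.

**Theorem 5.1.** *Let $f:D\to\mathbb R^m$ be componentwise explicitly quasiconvex and usc on $D$, and let $x^0\in D$ be a strong local maximizer.*

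1° *There is a set $S\ni x^0$, cut out of $G(x^0)$ by $m-1$ continuous affine equations, on which $x^0$ is an ideal minimizer and on which $f$ is constant near $x^0$.*

2° *If $X=\mathbb R^n$, $m\le n$ and $x^0\in\operatorname{int}D$, then $f$ is constant near $x^0$ on an affine subspace through $x^0$ of dimension at least $n-m+1$.*

3° *If $f$ is componentwise convex, then $x^0$ minimizes $\sum_i\lambda_if_i$ on $G(x^0)$ for some $\lambda>0$.*

*Proof.* Take $q$ and $\lambda$ from Lemma 4.7, and let
$$S=\{x\in G(x^0)\mid q_1(x)=\dots=q_{m-1}(x)=0\}.$$
By (4.2), $q_m$ also vanishes on $S$. Hence $f\ge f(x^0)$ on $S$ by (4.3), and strong local maximality forces equality near $x^0$. This proves 1°. Assertion 2° follows because there $G(x^0)=D$. For 3°, note that $\sum_i\lambda_i(f_i-f_i(x^0))\ge\sum_i\lambda_iq_i=0$ on $G(x^0)$. □

**Example 5.2.** a) For $2\le m\le n$, let $f(x)=(x_1,\dots,x_{m-1},-x_1-\dots-x_{m-1})$ on $\mathbb R^n$. Every point is a strong maximizer, and the level sets have dimension $n-m+1$. So the bound in 2° is attained.

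b) Semicontinuity cannot be omitted from 2°. On $\mathbb R^2$ let $g(x_1,0)=\arctan x_1$, and let $g(x_1,x_2)=x_2+2\operatorname{sgn}x_2$ for $x_2\ne0$. On each line $g$ is constant or strictly monotone, so $f=(g,-g)$ is componentwise explicitly quasiconvex. The origin is a strong maximizer, but $f(x)\ne f(0)$ for all $x\ne0$.

Finally, for linear fractional criteria the identities of [2, Theorem 5.1 (3°)] extend to the quasi-relative interior.

**Corollary 5.3.** *Let each $f_i$ be a ratio of continuous affine functions on $X$, with denominator positive on $D$. Then a point of $\operatorname{qri}D$ is an ideal (resp. strong, weak) maximizer of $f$ on $D$ if and only if it is a minimizer of the same type on $D$.*

*Proof.* Let $W$ be the open convex set on which all denominators are positive. Each $f_i$ is continuous on $W$, and is constant or strictly monotone on every segment in $W$. Apply Proposition 4.12 to $f$ and to $-f$. □

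## 6. Conclusions

For finitely many usc explicitly quasiconvex criteria, the "*local max - global min*" property is governed by the facial structure of the domain. Ideal and strong local maximality guarantee minimality exactly on the smallest closed face containing the point. Weak local maximality guarantees it on the hull $H(x^0)$, which can be strictly smaller and is optimal under the assumptions of Theorem 4.10.

We do not know whether the compactness assumption in Theorem 4.10 can be removed. We also leave open which of the more general preference sets of [3] admit an analogue of Theorem 4.8. Example 4.5 shows that some restriction on them is necessary.

## References

[1] O. Bagdasar and N. Popovici, *Local maximum points of explicitly quasiconvex functions*, Optim. Lett. **9** (2015), 769–777.

[2] O. Bagdasar and N. Popovici, *Local maximizers of generalized convex vector-valued functions*, J. Nonlinear Convex Anal. **18** (2017), 2229–2250.

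[3] O. Bagdasar and N. Popovici, *Unifying local-global type properties in vector optimization*, J. Global Optim. **72** (2018), 155–179.

[4] H. Bauer, *Minimalstellen von Funktionen und Extremalpunkte*, Arch. Math. **9** (1958), 389–393. (The use of closed extremal sets to study extrema of semicontinuous functions, as in Lemma 4.7, goes back to this work.)

[5] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Program. **57** (1992), 15–48.

[6] R. Díaz Millán and V. Roshchina, *The intrinsic core and minimal faces of convex sets in general vector spaces*, arXiv:2107.07730.

[7] R. Díaz Millán and V. Roshchina, *Face relative interior of convex sets in topological vector spaces*, arXiv:2309.06699.

[8] B. Fuchssteiner and W. Lusky, *Convex cones*, North-Holland Mathematics Studies **56**, North-Holland, Amsterdam, 1981.

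[9] K. Keimel, *Topological cones: functional analysis in a $T_0$-setting*, Semigroup Forum **77** (2008), 109–142.

[10] O. L. Mangasarian, *Nonlinear programming*, McGraw-Hill, New York, 1969.
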